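# Importance Sampling with Perturbed Minimum Cuts: Almost-Linear Time for Network Outages of Similar Rarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The links of an undirected network with $n$ nodes and $M$ links fail independently, and a flow suffers an *outage* when its endpoints are disconnected. Estimating the outage probability to relative error $\varepsilon$ is #BIS-hard in general. We show that the problem is fixed-parameter tractable in a measure of *relative rarity*. Suppose we are given $u<1$ and $\alpha$ such that the network disconnects with probability at most $u$ and the outage has probability at least $u^\alpha$. Then, up to logarithmic factors, the time of $2^{O(\alpha^7)}n^{o(1)}/\varepsilon^2$ maximum flow computations suffices. For fixed $\alpha$ and $\varepsilon$ and polynomially bounded log failure probabilities, this is time $M^{1+o(1)}$, whereas earlier methods take $n^{O(\alpha)}$. If many flows meet the condition, a mixture learned online estimates all of them, at about $n/\varepsilon^2$ times the cost of one. The proof rests on a new unbiased sampler driven by randomly perturbed minimum cuts, and on a stability theorem for reliable networks.

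## 1. Introduction

A network operator who promises a flow a certain availability must estimate the probability of an event that almost never happens. Crude Monte Carlo (MC) needs a number of samples inversely proportional to that probability. Importance sampling (IS) can do much better, provided that a good importance distribution is available.

**Example 1.** *Join $s$ and $t$ by $k\ge2$ disjoint paths of $\ell$ links, each failing with probability $\ell^{-3}$. For fixed $k$, MC needs about $\ell^{2k}$ samples to see one outage. The outage is spread evenly over $\ell^k$ cuts, so listing the important cuts is also expensive. This network can be solved by hand, but the same two obstacles arise in networks with no such structure.*

Liu, Xie and Lui (2020) drew attention to a second difficulty: an operator has *many* flows to evaluate.

**Example 2.** *With one flow per pair of nodes there are $N=\binom n2$ rare events. Even with a linear-time estimator for each, treating them one at a time takes time of order $n^2M$.*

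Their remedy is to mix one customized importance distribution per flow and to learn the mixture online. They assume that these distributions are given and are *$\xi$-similar*, meaning that their likelihood ratios are at most $\xi$. Their regret bounds compare the learned mixture with the best one, but do not bound the cost in terms of the network. Two questions remain: (1) *When can a provably efficient importance distribution for a flow be constructed?* (2) *What does it then cost to evaluate all flows?*

We answer both for outages caused by disconnection, in undirected networks with independent link failures. Some condition is to be expected, since one outage probability is already #BIS-hard to approximate (Feng et al., 2026). Ours concerns only the *rarity* of the events. Let $\alpha$ be the number of "nines" of the flow divided by the number of nines of the whole network. If the network is connected with probability $99\%$ and the flow is available with probability $99.9999\%$, then $\alpha=3$. Our contributions are:

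- We give an approximation scheme that is fixed-parameter tractable in $\alpha$ and uses $n^{o(1)}$ maximum flows for fixed $\alpha$ and $\varepsilon$ (Theorem 1). The best earlier bound we know is $n^{O(\alpha)}$, by the method of Karger (1999).
- We turn any linear optimization oracle into an exactly unbiased importance sampler (Theorem 2). In networks that disconnect with probability at most $\exp(-\ln^{6/7}n)$, this yields an outage estimator that is logarithmically efficient uniformly over topologies (Theorem 4).
- We prove that a sufficiently reliable network has a safety margin. Its expected number of failed cuts stays below one when all failure probabilities are inflated by a quantified amount (Theorem 3).
- We learn a mixture of at most $n-1$ samplers that serves all flows (Theorem 5). For fixed $\alpha$ and $\varepsilon$, all $N=\binom n2$ flows are evaluated in the time of $n^{1+o(1)}$ maximum flows, up to logarithmic factors.

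The results are asymptotic, and we have not optimized the constants, which are large.

## 2. Problem Formulation

We describe the outage model, define the similarity condition, and state the main result.

### 2.1. The Outage Model

Let $G$ be a connected undirected multigraph with $n\ge3$ nodes and $M$ links. Link $m$ fails independently with probability $p_m\in(0,1)$ and has *weight* $w_m=\ln(1/p_m)$. The failure profile $\boldsymbol x\in\{0,1\}^M$ has law $P$. The surviving links form $r(\boldsymbol x)+1$ components.

There are $N$ flows, given by distinct node pairs $\{s_f,t_f\}$. The outage $\mathcal E_f$ is the event that $s_f$ and $t_f$ lie in different components, and $\mu_f=P(\mathcal E_f)$. We write $\mu_0=P(r\ge1)$ for the probability that the network disconnects.

For a node set $S$, let $w(S)$ be the total weight of the links leaving $S$. A *cut* is a bipartition of the nodes into two nonempty sides, named by one of its sides. The cut $S$ *fails* if all its links fail, which has probability $e^{-w(S)}$. Let $\lambda$ be the minimum weight of a cut.

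We count real arithmetic and draws from standard distributions at unit cost, and $\tilde O$ hides powers of $\log M$. We write $\mathsf{MF}\ge M$ for the time of a maximum flow computation with $n$ nodes and $O(M)$ arcs. If $1/\mathrm{poly}(M)$ precision is used for the weights and $\max_m w_m\le\mathrm{poly}(M)$, then $\mathsf{MF}=M^{1+o(1)}$ (van den Brand et al., 2023). Our algorithms round the weights to this precision themselves.

### 2.2. Similarity in Rarity and the Main Result

**Definition 1 ($\alpha$-similarity).** *The outages are $\alpha$-similar at level $L>0$ if*
$$e^{-\alpha L}\le\mu_f\le\mu_0\le e^{-L}\qquad\text{for all }f\in[N].$$

Every instance satisfies this with $L=\ln(1/\mu_0)$ and $\alpha=\max_f\ln\mu_f/\ln\mu_0$. The condition does not restrict the topology or the number of links in a cut. It implies $\lambda\ge L$. Throughout, put
$$\beta=1+\frac{\ln n}{L},\qquad \eta=(3\beta)^{-5},\qquad \Lambda=\min\{L,\ \beta^5\ln\ln n\}.$$

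**Theorem 1 (Main result).** *Suppose the outages are $\alpha$-similar at level $L$. Given the network, $\alpha$, $L$ and $\varepsilon\in(0,1)$, randomized algorithms compute the following within a factor $1\pm\varepsilon$, with probability at least $1-1/n$:*

*(a) any one $\mu_f$, in expected time $\tilde O\big(e^{O(\alpha\Lambda)}\,\mathsf{MF}/\varepsilon^2\big)$;*

*(b) all of $\mu_1,\dots,\mu_N$, in expected time $\tilde O\big(e^{O(\alpha\Lambda)}\,n\,\mathsf{MF}/\varepsilon^4\big)$.*

*The factor $e^{O(\alpha\Lambda)}$ is always at most $2^{O(\alpha^7)}n^{o(1)}$. It is $(\ln n)^{O(\alpha)}$ when $L=\Omega(\ln n)$.*

**Remark:** Fix $\alpha$ and $\varepsilon$, and let the weights be polynomially bounded. Then (a) takes time $M^{1+o(1)}$. If $M=O(n)$ and every node pair is a flow, then (b) takes time $N^{1+o(1)}$, which is almost linear in the size of the output.

The dependence on $\alpha$ is tied to #BIS, the problem of counting independent sets in bipartite graphs.

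**Proposition 1.** *If (a) can be achieved in time polynomial in $\alpha$, $1/\varepsilon$ and the input size, then #BIS has a fully polynomial randomized approximation scheme.*

MC proves Theorem 1 when $L=O(\Lambda)$. In Sections 3 and 4, apart from the self-contained Theorems 2 and 3, we therefore assume $\alpha$-similarity and
$$L\ge C_1\beta^5\ln\ln n,\tag{1}$$
where $C_1$ is a large absolute constant.

## 3. Sampling the Outage of One Flow

Fix a flow $f$ with endpoints $s,t$. Let $\mathcal S$ be the family of node sets containing $s$ but not $t$. We design a sampler for $\mathcal E_f$ and then bound the moments of its weight.

### 3.1. The Algorithm Design

Following Karp and Luby (1985), we draw a cut $S\in\mathcal S$, force it to fail, and simulate the other links. The difficulty is to draw $S$ with probability roughly proportional to $e^{-w(S)}$ without listing the candidates. We describe each cut by a few tree links, give those links random bonuses, and let minimum cut computations guide the choice.

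**Short descriptions of cuts.** We use two known facts.

**Fact 1** (Karger, 1999). *At most $n^{2D/\lambda}$ cuts have weight at most $D$.*

**Fact 2** (Karger, 2000; Gabow, 1995). *In time $\tilde O(M)$ one can draw a list $\mathcal T$ of $O(\ln n)$ spanning trees such that, with probability at least $1-n^{-2}$, every cut $S$ is crossed by some tree of $\mathcal T$ at most $7w(S)/\lambda$ times.*

To obtain this form of Fact 2, take a Poisson number of copies of link $m$, with mean $cw_m\ln n/\lambda$ for a large constant $c$. By Fact 1 and Chernoff's bound, every cut receives between $1/2$ and $3/2$ times its mean. Cap the multiplicities at $\lfloor\frac c2\ln n\rfloor$. Gabow's algorithm finds that many spanning trees using each copy at most twice, and averaging over them gives the bound.

We fix a list with this property. Let $T(S)$ be the first tree in the list that crosses $S$ least often.

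**Sampling by perturbed optimization.** This part is not specific to networks. Let $\mathcal Y\subseteq\{0,1\}^d$ be nonempty, let $H:\mathcal Y\to\mathbb R$, and let $R\ge3$ be an integer. Write $|y|$ for the number of ones in $y$, and put $\theta=1-1/R$.

Draw independent integer bonuses $g_i^k$, for $i\in[d]$ and $k\in[R]$, with $\mathbb P(g\ge j)=e^{-j}$ for $j=0,1,\dots$. For a binary string $v$ of length $i$, define
$$A^k(v)=\max\Big\{\sum_{j>i}g_j^ky_j-H(y):\ y\in\mathcal Y\text{ starts with }v\Big\},\qquad A(v)=\frac1R\sum_{k=1}^RA^k(v).$$
An empty maximum is $-\infty$. Evaluating one $A^k(v)$ is an *oracle call*. Finally, let
$$\Delta_k(v)=A^k(v1)-A^k(v0),\qquad \psi(z)=\mathbb E\,e^{-(z+g)_+/R},\qquad q(v)=1-\prod_{k=1}^R\psi(\Delta_k(v)).$$
Here $\psi(-\infty)=1$ and $\psi(+\infty)=0$, and $\psi$ has a closed form as a geometric series.

> **Algorithm 1: Perturbed Sampling**
>
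> **Input:** $\mathcal Y,H,R$. Draw the bonuses. Set $v\leftarrow\emptyset$ and $U\leftarrow1$.
>
> **for** $i=1,\dots,d$ **do**
> - With probability $e^{A(v0)-A(v)}$: set $U\leftarrow Ue^{A(v)-A(v0)}$, then $v\leftarrow v0$.
> - Otherwise: set $U\leftarrow2U/q(v)$, then $v\leftarrow v1$. With probability $1/2$, abort with $U=0$.
>
> **Return** $Y=v$ and $U$.

**The outage sampler.** Set
$$R=\lceil\ln n+4/\eta\rceil,\qquad \kappa=\lceil2\ln R\rceil,\qquad \zeta=7\big(\kappa+\ln(40R)\big)/L.$$
By (1) we have $\eta L\ge16$. Either $\beta\le2$ or $1/\eta\le L\le\ln n$, so $R=O(\ln n)$. For $C_1$ large this gives
$$\zeta=O(\ln\ln n/L),\qquad \zeta\le\eta/4,\qquad \theta(1-\zeta)\ge1-\eta/2.\tag{2}$$
Let $\tilde w_m$ be $(1-\zeta)w_m$ rounded down to a multiple of $1/M$.

Given a tree $T$, delete the first link of its $s$–$t$ path and root the two pieces at $s$ and $t$. List the other $d=n-2$ nodes as $u_1,\dots,u_d$, parents first, and let $\pi_i$ be the parent of $u_i$. Put $y_i(S)=1$ if $S$ separates $u_i$ from $\pi_i$, and $y_i(S)=0$ otherwise. This is a bijection from $\mathcal S$ to $\{0,1\}^d$, and $|y(S)|$ is at most the number of times $T$ crosses $S$.

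Given signs $\sigma\in\{\pm1\}^d$, call $S$ *admissible* if
$$y_i(S)=\sigma_i\big(\mathbf 1_S(u_i)-\mathbf 1_S(\pi_i)\big)\qquad\text{for all }i.\tag{3}$$
On admissible cuts the bonuses are linear in $\mathbf 1_S$. This keeps the oracle a minimum cut problem even when a bonus exceeds the weight of its link.

> **Algorithm 2: Outage Sampling**
>
> 1. Draw $T\in\mathcal T$ and $\sigma\in\{\pm1\}^d$ uniformly.
> 2. Run Algorithm 1 on $\mathcal Y=\{y(S):S\text{ admissible}\}$ with $H(y(S))=\tilde w(S)+\kappa|y(S)|$. If it aborts, return $W=0$ and any profile.
> 3. Let $S$ be the cut with $y(S)=Y$. Form $\boldsymbol x$ by failing the links of $S$ and drawing the others from $P$.
> 4. **Return** $\boldsymbol x$ and $W=|\mathcal T|\,\mathbf 1\{T=T(S)\}\,2^{|Y|}\,U\,e^{-w(S)}\,2^{1-r(\boldsymbol x)}$.

### 3.2. Variance Analysis

The analysis has two ingredients: (1) *a pathwise bound on the weight of Algorithm 1*; (2) *a bound on the total contribution of heavy cuts*. We write $\|X\|_a=(\mathbb E|X|^a)^{1/a}$.

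**Theorem 2 (Perturbed sampling).** *For any nonempty $\mathcal Y$, any $H$ and any $R\ge3$, Algorithm 1 satisfies:*

*(i) $\mathbb E[U\mathbf 1\{Y=y\}]=1$ for every $y\in\mathcal Y$;*

*(ii) $U\le(20R)^{|Y|}e^{H(Y)+A(\emptyset)}$ whenever it does not abort;*

*(iii) $\|e^{A(\emptyset)}\|_{R-1}\le\big(\sum_{y\in\mathcal Y}R^{|y|}e^{-\theta H(y)}\big)^{1/\theta}$;*

*(iv) it can be run with $O(R\log(d+1))$ oracle calls in expectation.*

**Remark:** Let $\mathcal Y$ be any nonempty set of profiles with at most $k$ failures each, and take $H=-\ln P$ and $R=\lceil\ln M\rceil+3$. Then $U\cdot P(Y)$ is unbiased for $P(\mathcal Y)$. Since $|\mathcal Y|\le(M+1)^k$, parts (ii) and (iii) and Hölder's inequality bound its relative variance by $R^{O(k)}$. So, for events caused by few failures, an optimization oracle is enough for efficient estimation.

**Theorem 3 (Safety margin).** *Suppose $\mu_0\le e^{-L}$ and $\eta L\ge16$. Let $P'$ be the law under which link $m$ fails with the larger probability $p_m^{1-\eta}$. Then*
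$$P(r\ge j)\le P'(r\ge j)\le3e^{-\eta Lj/8}\quad(j\ge1),\qquad\text{and}\qquad\sum_{\text{cuts }S}e^{-(1-\eta)w(S)}\le1.$$

**Remark:** Fact 1 gives bounds of this kind only when $\lambda>2\ln n$. Theorem 3 applies already for $L$ of order $\ln^{5/6}n$, where MC costs only $e^{\alpha L}=n^{o(1)}$ samples for fixed $\alpha$. This is why Theorem 1 needs no separate assumption on the reliability of the network.

**Theorem 4 (Efficiency of the outage sampler).** *Assume $\alpha$-similarity and (1). Algorithm 2 uses $O(\ln^2n)$ maximum flows in expectation, and $\tilde O(M)$ further time. For every function $h$,*
$$\mathbb E[W\,h(\boldsymbol x)]=\mathbb E_P[h\,\mathbf 1_{\mathcal E_f}].$$
*Moreover $\|W\|_{R-1}\le\Gamma\mu_f$, where $\Gamma=\exp(C_2\,\alpha\beta^5\ln\ln n)$ and $C_2$ is an absolute constant.*

**Remark:** Take $L=\ln(1/\mu_0)$ and $\alpha L=\ln(1/\mu_f)$. Then $\Gamma=\mu_f^{-C_2\beta^5\ln\ln n/L}$. Hence $\mathbb EW^2\le\mu_f^{2-o(1)}$ along any sequence of networks and flows with $\mu_0\to0$ and $\mu_0\le\exp(-\ln^{6/7}n)$. This is logarithmic efficiency, and it holds however fast $\alpha$ grows.

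### 3.3. Proof Sketch

The full proofs are in Appendices A–C.

**Step 1:** The probability of writing a one at position $i$ is random. Its mean, given the bonuses at later positions, is $q(v)$. Integrating out the bonuses in order gives unbiasedness.

**Step 2:** The weight telescopes to at most $e^{H(Y)+A(\emptyset)}$, with a loss of $O(R)$ for each one in $Y$. Averaging $R$ independent perturbations gives it $R-1$ finite moments.

**Step 3:** By Theorem 3, only cuts of weight $O(\alpha L/\eta)$ matter. They are described by $O(\alpha/\eta)$ tree links, and each tree link costs a power of $\ln n$. Enumeration would pay a factor $n$ for each.

## 4. Learning a Mixture for All Flows

We now mix the samplers of at most $n-1$ flows so that one set of samples serves all $N$.

### 4.1. The Learning Algorithm Design

View the flows as edges of a graph on the nodes of $G$. If $f$ is out, then so is some flow on any path of flows from $s_f$ to $t_f$. It therefore suffices to sample a spanning forest made of the *most reliable* flows. We do not know these in advance, so we maintain upper confidence bounds $B_f\ge\mu_f$ and tighten them in rounds.

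**One round.** Given the bounds and an accuracy $\delta$, let $J=\lceil96\,\Gamma^2/\delta^2\rceil$ and $k=\lceil16/\delta^2\rceil$.

1. Compute a minimum spanning forest $\mathcal F$ of the flows for the costs $B_f$. Let $o(\boldsymbol x)$ be the flow of $\mathcal F$ with the smallest bound among those that are out in $\boldsymbol x$, if there is one. Break ties by index.
2. For each $a\in\mathcal F$, run Algorithm 2 for flow $a$, $J$ times. Give each sample the mass $\omega=W\mathbf 1\{o(\boldsymbol x)=a\}/J$.
3. For each sample and each of its components, draw a standard Gaussian vector in $\mathbb R^k$. Multiply it by $\sqrt{\omega/(2k)}$ and add it to the label $\boldsymbol\ell_u$ of every node $u$ in that component. Labels start at zero.
4. Put $\tilde\mu_f=\|\boldsymbol\ell_{s_f}-\boldsymbol\ell_{t_f}\|^2$.

The labels avoid testing every sample against every flow. The procedure $\mathrm{Round}(B,\delta)$ repeats steps 2–4 independently $O(\ln(n\Gamma))$ times and returns, for each flow, the median of the $\tilde\mu_f$.

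**Initial bounds.** Round the weights $w_m$ down to multiples of $1/M$. Let $\lambda_f$ be the minimum rounded weight of a cut separating $s_f$ from $t_f$. All $\lambda_f$ can be found with $n-1$ maximum flows (Gomory & Hu, 1961). Put $\xi_0=2n^{4\alpha/\eta}$.

> **Algorithm 3: Mixture Learning**
>
> 1. Set $B_f\leftarrow\xi_0e^{-\lambda_f}$ for all $f$.
> 2. Repeat $\lceil\log_2(e\xi_0)\rceil$ times: set $B\leftarrow\mathrm{Round}(B,1/4)+B/4$.
> 3. **Return** $\mathrm{Round}(B,\varepsilon/3)$.

### 4.2. Cost Analysis

**Theorem 5 (Cost of mixture learning).** *Assume $\alpha$-similarity and (1). With probability at least $1-n^{-2}$, Algorithm 3 returns every $\mu_f$ within a factor $1\pm\varepsilon$. Its expected time is $\tilde O(\Gamma^{O(1)}n\,\mathsf{MF}/\varepsilon^4)$.*

**Remark:** No bound on likelihood ratios between the samplers is needed, and their supports may differ. The learning rounds run at constant accuracy, so their cost does not depend on $\varepsilon$. The proof is in Appendix D.

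## 5. Related Work

**Our samplers vs. mixture IS:** Liu and Lui (2019) construct importance distributions for flow availability, and Liu, Xie and Lui (2020) learn how to mix them. Their model also includes shortfalls caused by congestion, which ours does not. For disconnection, estimators such as those of Elperin et al. (1991) and L'Ecuyer et al. (2011) have bounded relative error as the links of a *fixed* network become reliable. Theorem 4 controls the dependence on the network as well.

**Our scheme vs. unreliability algorithms:** Karger (1999) gave a fully polynomial scheme for $\mu_0$. He extended it to terminals whose minimum cut is within a constant factor of the global one. In our parameters, and for fixed $\varepsilon$, that method takes time $n^{O(\alpha)}$. Cen et al. (2024; 2025) sample cuts through packed spanning trees, an idea we borrow, and reach almost-linear time for $\mu_0$.

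Karger (2020) proved that $\mu_0$ is close to the expected number of failed cuts once the network is reliable enough. Theorem 3 controls that expectation at *larger* failure probabilities than those at which reliability is assumed. Its proof uses the repair process of Elperin et al. (1991).

Feng et al. (2026) give a fully polynomial scheme for $1-\mu_f$, which does not give relative accuracy for a small $\mu_f$. Bergé et al. (2019) count minimum $s$–$t$ cuts in time parameterized by their number of links, which bounded $\alpha$ does not limit.

**Our estimator vs. counting by optimization:** Barvinok and Samorodnitsky (2007) showed that a maximum under random weights with exponential tails estimates the logarithm of the size of a family of small sets. Hazan and Jaakkola (2012) gave related bounds for partition functions. Hazan et al. (2013) built a sequential rejection sampler from *expected* perturbed maxima. Algorithm 1 builds on these ideas. What it adds is exact unbiasedness from finitely many perturbations, a moment bound, and only $O(R\log d)$ oracle calls per sample.

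Dell et al. (2022) count small witnesses with a different, colorful decision oracle. In Section 4, charging a profile to the most reliable flow it cuts is in the spirit of Benczúr and Karger (2015), and the labels are a Johnson–Lindenstrauss (1984) sketch.

## 6. Conclusion

In undirected networks with independent link failures, approximating a flow's disconnection probability is fixed-parameter tractable in the rarity ratio $\alpha$. For fixed $\alpha$ and accuracy it takes $n^{o(1)}$ maximum flows, and a learned mixture evaluates all flows at about $n$ times that cost.

We have not settled two natural extensions. The first replaces $\mu_0$ in Definition 1 by the largest outage probability of a node pair, which matters in networks that are almost never fully connected. The second concerns outages caused by congestion, where Theorem 2 applies but we have no efficient oracle.

## Appendix

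### A. Analysis of perturbed sampling

**Proof of Theorem 2:** Let $v$ be a prefix of length $i-1$ of some member of $\mathcal Y$, and write $\Delta_k=\Delta_k(v)$. We have $A^k(v)=\max\{A^k(v0),\,A^k(v1)+g_i^k\}$. Therefore
$$A(v)-A(v0)=\frac1R\sum_k(\Delta_k+g_i^k)_+,\qquad A(v)-A(v1)=\frac1R\sum_k\max\{-\Delta_k,\,g_i^k\}.\tag{A.1}$$
In particular, the probabilities in Algorithm 1 lie in $[0,1]$, and it only visits prefixes of members of $\mathcal Y$.

**Step 1: Unbiasedness.** Fix $y\in\mathcal Y$, and let $v_i$ be its prefix of length $i-1$. At a zero of $y$, the probability and the weight factor cancel. At a one, the factor $2$ cancels the probability of not aborting. Given all the bonuses,
$$\mathbb E\big[U\mathbf 1\{Y=y\}\mid g\big]=\prod_{i:\,y_i=1}\frac{1-e^{A(v_i0)-A(v_i)}}{q(v_i)}.$$
The $i$-th factor depends only on the bonuses at positions $\ge i$. The numbers $\Delta_k(v_i)$ depend only on positions $>i$. By (A.1), the factor has mean one given the bonuses at positions $>i$. Integrating out positions $1,2,\dots,d$ in this order proves (i).

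**Step 2: The weight.** Write $z_-=\max\{-z,0\}$. The event $g\ge\lceil z_-\rceil+1$ has probability at least $e^{-z_--2}$, and on it $z+g\ge1$. Since $1-e^{-1/R}\ge1/(R+1)$, we get
$$1-\psi(z)\ge\frac{e^{-z_--2}}{R+1}.$$
Also $q(v)\ge\max_k\big(1-\psi(\Delta_k)\big)$, and (A.1) gives $A(v)-A(v1)\ge\min_k(\Delta_k)_-$. Hence
$$2/q(v)\le2e^2(R+1)\,e^{A(v)-A(v1)}\le20R\,e^{A(v)-A(v1)}.$$
Multiplying over all positions gives $U\le(20R)^{|Y|}e^{A(\emptyset)-A(Y)}$. As $A(Y)=-H(Y)$, this is (ii).

**Step 3: Moments.** A bonus is the integer part of a standard exponential variable, so $\mathbb Ee^{\theta g}\le1/(1-\theta)=R$. Bounding the maximum by a sum gives
$$\mathbb Ee^{\theta A^1(\emptyset)}\le\sum_{y\in\mathcal Y}R^{|y|}e^{-\theta H(y)}.$$
By independence, $\mathbb Ee^{(R-1)A(\emptyset)}=\big(\mathbb Ee^{\theta A^1(\emptyset)}\big)^R$. This proves (iii).

**Step 4: Oracle calls.** Given the bonuses and the current prefix $v$, the next $j$ bits are all zero with probability $e^{A(v0^j)-A(v)}$. Such a run multiplies $U$ by the reciprocal of this probability. The probability is nonincreasing in $j$, so one uniform variable and a binary search determine the length of the run. This takes $O(R\log(d+1))$ oracle calls, including those for $q$. Each one aborts the algorithm with probability $1/2$, so the expected number of searches is at most two. ∎

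### B. The safety margin

**Proof of Theorem 3:** Start with all links failed, and repair link $m$ at an independent exponential time of rate $w_m$. At time $\tau$ it is still failed with probability $p_m^\tau$. Thus times $1$ and $1-\eta$ give the laws $P$ and $P'$.

Fix a root node, and call the components not containing it *islands*. Let $r_\tau$ be the number of islands, and let $b_\tau$ be the total weight of links between different components. Then $r_\tau$ never increases, and it drops by one at rate $b_\tau$. In particular $P(r\ge j)\le P'(r\ge j)$.

Put $K=L/2\ge8$ and $\nu=e^{-K}/(2e)$. In Steps 1–3 we assume $\mathbb Er_1\le\nu$. Step 4 removes this assumption.

**Step 1: A martingale.** Let $\mathcal I$ be a family of disjoint nonempty node sets avoiding the root. Let $c(\mathcal I)$ be the total weight of links joining two different members. A set is an island exactly when it is internally connected and all links leaving it have failed. So at time $1$,
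$$\mathbb P(\text{all members of }\mathcal I\text{ are islands})=e^{c(\mathcal I)}\prod_{I\in\mathcal I}\mathbb P(I\text{ is an island}).$$
Define
$$\Xi=\sum_{\mathcal I}|\mathcal I|!\,(2\nu)^{-|\mathcal I|}e^{-c(\mathcal I)},$$
where the sum runs over all families of islands at time $1$, including the empty family. Summing over ordered tuples gives $\mathbb E\Xi\le\sum_{a\ge0}(\mathbb Er_1/2\nu)^a\le2$.

Let $\Xi_\tau$ be the conditional expectation of $\Xi$ given the history up to time $\tau$. By Doob's inequality,
$$\mathbb P\big(\sup_{\tau\le1}\Xi_\tau\ge e^z\big)\le2e^{-z}.\tag{B.1}$$

**Step 2: The martingale bounds the merging rate.** Fix $\tau<1$, and write $\rho=1-\tau$, $r=r_\tau$ and $b=b_\tau$. Suppose $r\ge1$. A family $\mathcal I$ of current islands stays a family of islands until time $1$ with probability at least $\exp(-\rho\sum_{I\in\mathcal I}w(I))$.

Choose $\mathcal I$ at random by including each current island independently with probability $\rho$. A given family is chosen with probability at most $\rho^{|\mathcal I|}$. Hence
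$$\Xi_\tau\ge\mathbb E_{\mathcal I}\exp\Big(\ln|\mathcal I|!-|\mathcal I|\ln(2\nu\rho)-c(\mathcal I)-\rho\sum_{I\in\mathcal I}w(I)\Big).$$
We have
$$\mathbb E_{\mathcal I}|\mathcal I|=\rho r,\qquad \mathbb E_{\mathcal I}\,c(\mathcal I)\le\rho^2b,\qquad \mathbb E_{\mathcal I}\sum_{I\in\mathcal I}w(I)\le2\rho b.$$
Also $\ln a!\ge a\ln(a/e)$, and the right side is convex in $a$. Jensen's inequality now gives
$$\ln\Xi_\tau\ge\rho r(\ln r+K)-3\rho^2b.\tag{B.2}$$

**Step 3: Few islands remain at time $1-\eta$.** Fix $1\le j\le n-1$, since larger $j$ is trivial. Put
$$z=\eta Kj/4,\qquad \gamma_l=l(\ln l+K)/4,\qquad \vartheta=\gamma_j/5.$$
Stop at the first time when $r_\tau<j$, or $\Xi_\tau\ge e^z$, or $\tau=1-\eta$. Before stopping we have $\rho\ge\eta$ and $r\ge j$, so $\ln\Xi_\tau<z\le\rho r(\ln r+K)/4$. By (B.2), $\rho b\ge\gamma_r$.

Let $\phi(r)=\prod_{l=j}^r\gamma_l/(\gamma_l-\vartheta)$, with $\phi(j-1)=1$. Before stopping, the bounded process $(1-\tau)^{-\vartheta}\phi(r_\tau)$ has drift
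$$\rho^{-\vartheta}\phi(r)\Big(\frac{\vartheta}{\rho}-\frac{b\vartheta}{\gamma_r}\Big)\le0.$$
It starts at $\phi(n-1)$. Optional stopping gives
$$\mathbb P\big(r_{1-\eta}\ge j,\ \sup_\tau\Xi_\tau<e^z\big)\le\eta^\vartheta\phi(n-1).$$
Since $\vartheta\le\gamma_l/5$ for $l\ge j$,
$$\ln\phi(n-1)\le5\vartheta\sum_{l=1}^n\frac1{l(\ln l+K)}\le5\vartheta\Big(\frac1K+\ln(2\beta)\Big).$$
Therefore
$$\eta^\vartheta\phi(n-1)\le\big(e^{5/8}(2/3)^5\big)^\vartheta\le e^{-\vartheta}\le e^{-z},$$
where the last step uses $\vartheta\ge Kj/20$ and $\eta\le1/5$. Together with (B.1),
$$\mathbb P(r_{1-\eta}\ge j)\le3e^{-\eta Lj/8}.\tag{B.3}$$

**Step 4: Removing the assumption.** Suppose $\mathbb Er_1>\nu$. Multiply all weights by a common factor that grows from $1$. Then $\mathbb Er_1$ decreases continuously to zero and $\mu_0$ does not increase. So some network on $n$ nodes has $\mathbb Er_1=\nu$ and $\mu_0\le e^{-L}$, and it satisfies (B.3).

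Take $j_0=\lceil8/\eta\rceil\le L/2+1$. Using $\eta L\ge16$,
$$\nu=\sum_{j\ge1}\mathbb P(r_1\ge j)\le j_0e^{-L}+3\sum_{j>j_0}e^{-\eta Lj/8}\le(L/2+2)e^{-L}.$$
This contradicts $\nu=e^{-L/2}/(2e)$, because $L\ge16$. So $\mathbb Er_1\le\nu$ holds for the original network, and so does (B.3).

**Step 5: The sum over cuts.** A profile with $r$ islands has exactly $2^r-1$ failed cuts. Hence
$$\sum_Se^{-(1-\eta)w(S)}=\sum_{j\ge1}2^{j-1}\,\mathbb P(r_{1-\eta}\ge j)\le\frac32\sum_{j\ge1}(2e^{-2})^j<1.\qquad\blacksquare$$

### C. Analysis of the outage sampler

**Proof of Theorem 4:** Put $Z=\sum_{S\in\mathcal S}e^{-w(S)}$ and $D=2\alpha L/\eta$. The union bound gives $Z\ge\mu_f\ge e^{-\alpha L}$.

**Step 1: The oracle.** By (3), on admissible cuts the quantity to be maximized is a linear function of $\mathbf 1_S$ minus $\tilde w(S)$. Admissibility at $i$ says either "$u_i\in S\Rightarrow\pi_i\in S$" or the reverse implication, and one arc of infinite capacity enforces it. A prefix of length $i$ fixes the sides of $u_1,\dots,u_i$. These constraints and the linear terms are represented by arcs from $s$ or to $t$.

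So an oracle call is one minimum $s$–$t$ cut computation with $O(M)$ arcs, whose finite capacities are multiples of $1/M$. The running time follows from Theorem 2(iv) and $R=O(\ln n)$.

**Step 2: Unbiasedness.** Fix $S\in\mathcal S$. The tree $T(S)$ is drawn with probability $1/|\mathcal T|$, and then $S$ is admissible with probability $2^{-|y(S)|}$. By Theorem 2(i),
$$\mathbb E[Wh(\boldsymbol x)]=\sum_{S\in\mathcal S}e^{-w(S)}\,\mathbb E_P\big[h\,2^{1-r}\mid S\text{ fails}\big]=\mathbb E_P\Big[h\,2^{1-r}\sum_{S\in\mathcal S}\mathbf 1\{S\text{ fails}\}\Big].$$
The number of failed cuts in $\mathcal S$ is $2^{r-1}\mathbf 1_{\mathcal E_f}$, which proves the identity.

**Step 3: Reduction to a sum over cuts.** If $W>0$ then $T=T(S)$, so $|Y|\le7w(S)/\lambda\le7w(S)/L$. By Theorem 2(ii) and the choice of $\zeta$,
$$W\le|\mathcal T|\,(40R\,e^\kappa)^{|Y|}\,e^{-\zeta w(S)}\,e^{A(\emptyset)}\le|\mathcal T|\,e^{A(\emptyset)}.$$
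Apply Theorem 2(iii) conditionally on $T$ and $\sigma$. Since $Re^{-\theta\kappa}\le1$ and $\tilde w(S)\ge(1-\zeta)w(S)-1$,
$$\|W\|_{R-1}\le e\,|\mathcal T|\,\Sigma^{1/\theta},\qquad\text{where }\Sigma=\sum_{S\in\mathcal S}e^{-\theta(1-\zeta)w(S)}.\tag{C.1}$$

**Step 4: Comparing $\Sigma$ with $Z$.** By (2) and Theorem 3, the cuts of weight above $D$ contribute at most
$$e^{-\eta D/2}\sum_Se^{-(1-\eta)w(S)}\le e^{-\alpha L}\le e^{-\theta\alpha L}\le Z^\theta.$$
By Fact 1 there are at most $n^{2D/L}$ other cuts. By Hölder's inequality and $R\ge\ln n$, they contribute at most
$$e^{\zeta D}\big(n^{2D/L}\big)^{1/R}Z^\theta\le e^{\zeta D+2D/L}Z^\theta.$$
By (2), $\zeta D+2D/L=O(\alpha\beta^5\ln\ln n)$. Hence
$$\Sigma^{1/\theta}\le\exp\big(O(\alpha\beta^5\ln\ln n)\big)\,Z.\tag{C.2}$$

**Step 5: Comparing $Z$ with $\mu_f$.** We have $Z=\mathbb E_P[2^{r-1}\mathbf 1_{\mathcal E_f}]$. Let $j_1=\lceil16\alpha/\eta\rceil$. By Theorem 3 and $\eta L/16\ge1$,
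$$Z\le2^{j_1}\mu_f+\frac32\sum_{j>j_1}e^{-\eta Lj/16}\le2^{j_1}\mu_f+e^{-\alpha L}\le2^{j_1+1}\mu_f.\tag{C.3}$$
Combining (C.1)–(C.3) with $|\mathcal T|=O(\ln n)$ gives $\|W\|_{R-1}\le\Gamma\mu_f$. ∎

### D. Analysis of mixture learning

**Proof of Theorem 5:** In Steps 1 and 2 we analyze one round, conditionally on the past, and assume $B_a\ge\mu_a$ for every flow $a$.

**Step 1: The mixture estimator.** Fix a flow $f$. Let $\hat\mu_f=\sum\omega\,\mathbf 1_{\mathcal E_f}(\boldsymbol x)$, summed over the samples of one repetition. For $a\in\mathcal F$ put
$$\mathcal D_a=\mathcal E_f\cap\{o=a\}\subseteq\mathcal E_a.$$
Since $\mathcal F$ is a minimum spanning forest, every flow on its path from $s_f$ to $t_f$ has bound at most $B_f$. On $\mathcal E_f$, one of these flows is out. So the events $\mathcal D_a$ partition $\mathcal E_f$, and $\mathcal D_a$ is empty unless $B_a\le B_f$. By Theorem 4,
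$$\mathbb E\hat\mu_f=\sum_aP(\mathcal D_a)=\mu_f.$$

If $B_a\le B_f$, the weight of a sample for $a$ satisfies $\|W\|_{R-1}\le\Gamma B_f$. With $c=e\Gamma B_f$ we have $W^2\le cW+W^{R-1}/c^{R-3}$. Since $R-3\ge\ln n$,
$$\mathbb E[W^2\mathbf 1_{\mathcal D_a}]\le c\,P(\mathcal D_a)+\Gamma^2B_f^2/n.$$
Summing over the at most $n-1$ flows of $\mathcal F$ gives $\mathbb V\hat\mu_f\le4\Gamma^2B_f^2/J$.

**Step 2: The labels.** Given the samples, $\tilde\mu_f$ has the law of $\hat\mu_f\chi_k^2/k$. So $\mathbb E\tilde\mu_f=\mu_f$, and
$$\mathbb V\tilde\mu_f\le3\,\mathbb V\hat\mu_f+2\mu_f^2/k\le\delta^2B_f^2/4.$$
By Chebyshev's inequality, $|\tilde\mu_f-\mu_f|\le\delta B_f$ with probability at least $3/4$.

The algorithm has $O(\alpha\beta^5\ln n)=O(\Gamma\ln n)$ rounds, and $N\le n^2$. Take a large enough constant in the number of repetitions. Then, with probability at least $1-n^{-2}$, all medians are within $\delta B_f$ of $\mu_f$ in every round that starts with valid upper bounds. We work on this event.

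**Step 3: The initial bounds.** Rounding changes the weight of a cut by at most $1$, so $\mu_f\ge e^{-\lambda_f-1}$. With $D=2\alpha L/\eta$, the union bound, Fact 1 and Theorem 3 give
$$\mu_f\le n^{2D/L}e^{-\lambda_f}+e^{-\eta D}\le n^{4\alpha/\eta}e^{-\lambda_f}+\mu_f/2.$$
Thus initially $\mu_f\le B_f\le e\xi_0\mu_f$.

**Step 4: Convergence.** A learning round replaces $B_f$ by a number in $[\mu_f,\ \mu_f+B_f/2]$. The bounds therefore stay valid, and after $\lceil\log_2(e\xi_0)\rceil$ rounds $B_f\le3\mu_f$. The last round then has error at most $\varepsilon\mu_f$.

**Step 5: Time.** A forest takes time $\tilde O(N)$. One repetition draws fewer than $nJ$ samples, each in expected time $\tilde O(\mathsf{MF})$. It spends $O(nk)$ per sample on the labels and $O(Nk)$ on the output. Since $N\le n^2$ and $\mathsf{MF}\ge n-1$, its cost is $\tilde O(\Gamma^2n\,\mathsf{MF}/\delta^4)$. Summing over repetitions and rounds gives the stated bound. ∎

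### E. Proofs of the results of Section 2

**Proof of Theorem 1:** Suppose first that (1) fails. Then $L=O(\Lambda)$. By Chernoff's bound, $O(e^{\alpha L}\ln n/\varepsilon^2)$ MC samples estimate all $\mu_f$ as required. A sample costs $O(M)$ for one flow and $O(M+N)$ for all flows.

Now suppose (1) holds. Then $\Gamma=e^{O(\alpha\Lambda)}$. Draw $\mathcal T$ by Fact 2, which fails with probability at most $n^{-2}$. For (a), take the median of $O(\ln n)$ averages, each of $O(\Gamma^2/\varepsilon^2)$ outputs of Algorithm 2. By Theorem 4, it is accurate with probability at least $1-n^{-2}$. Part (b) follows from Theorem 5.

It remains to bound $\Lambda$. If $L=\Omega(\ln n)$, then $\beta=O(1)$ and $\Lambda=O(\ln\ln n)$. If $L\le\ln n$, then $\beta L\le2\ln n$, and
$$\Lambda\le L^{5/6}(\beta^5\ln\ln n)^{1/6}\le(2\ln n)^{5/6}(\ln\ln n)^{1/6}.$$
In both cases $\Lambda^{7/6}=o(\ln n)$. Young's inequality gives $\alpha\Lambda\le\alpha^7+\Lambda^{7/6}$, which completes the proof. ∎

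**Proof of Proposition 1:** We adapt the reduction of Provan and Ball (1983). Take a bipartite graph with sides $X,X'$, with $k\ge1$ edges and no isolated vertices. Let $I$ be its number of independent sets. For each edge $uu'$ with $u\in X$, create the three links $su$, $uu'$ and $u't$.

The network is a union of $k$ link-disjoint $s$–$t$ paths. So every cut $S\in\mathcal S$ has at least $k$ links, with equality exactly when $(X\setminus S)\cup(X'\cap S)$ is independent. Let every link fail with probability $p=\varepsilon2^{-6k}$. Then
$$Ip^k(1-p)^{2k}\le\mu_f\le Ip^k+2^{3k}p^{k+1},$$
so $\mu_f/p^k$ is within a factor $1\pm\varepsilon$ of $I$. Moreover $\mu_0\le3kp\le\sqrt p$ and $\mu_f\ge p^k$. The instance is therefore $2k$-similar at level $L=\frac12\ln(1/p)$, and an algorithm polynomial in $\alpha$ approximates $I$ in polynomial time. ∎
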